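\documentclass[letterpaper,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\D}{\mathcal D}

\begin{document}
\title{Short Proofs for the Stability of a Rolling Wheel and the Steering of a Linearized Unicycle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Lyapunov stability criterion for the steady motions of a thin homogeneous disc, rolling without slip on a horizontal plane, is given a short proof. Along every nonlinear motion, the tilt rate satisfies a scalar oscillator equation whose stiffness is the expression in the criterion. Sturm comparison and time reversal give stability for positive stiffness, and convexity gives instability for negative stiffness. Neither first integrals nor eigenvalues are needed. The case of zero stiffness is settled separately. For the unicycle of Vizi, Orosz, Tak\'acs and St\'ep\'an, linearized about straight rolling, one change of variables yields the critical speed. At every nonzero speed, it also yields the controllability of the lateral motion and the feedback gains in closed form.
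\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{ingle-wheeled} vehicles fall over at rest, but they can balance themselves when they roll fast enough. Vizi, Orosz, Tak\'acs and St\'ep\'an \cite{Vizi} built on this effect to steer a unicycle that consists of a wheel and a point mass driven along its axle. A later version of the vehicle also has a longitudinal actuator \cite{Vizi2}. The main stability theorem of \cite{Vizi} concerns the wheel alone. It states that a steady motion of a thin homogeneous disc of radius $R$, with tilt angle $\vartheta_*$, yaw rate $\dot\psi_*$ and pitch rate $\dot\varphi_*$, is stable precisely when
\begin{equation}\label{eq:criterion}
\dot\psi_*^2+\frac{14}{5}\dot\psi_*\dot\varphi_*\sin\vartheta_*
+\frac{12}{5}\dot\varphi_*^2-\frac{4g}{5R}\cos\vartheta_*>0 .
\end{equation}
For the linearized unicycle, the same paper finds the critical pitch rate $\sqrt{g/(2R)}$ and establishes output controllability.

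The rolling disc has a long history. Chaplygin, Appell and Korteweg integrated its equations by means of hypergeometric functions; see \cite{BMK}. Its steady motions and their bifurcations are studied in \cite{CHK,OReilly,Kuleshov}, and small oscillations about them in \cite{McDonald,Batista}. Small oscillations cannot establish nonlinear stability, since no characteristic root has a negative real part in the stable case. The nonlinear proofs known to us therefore rely on first integrals. Time is eliminated from two of the equations, the solutions are inserted into the energy, and the resulting family of effective potentials is examined for an extremum \cite{NF,CHK,BMK}. This is the route of \cite[App.~B]{Vizi}. The energy-momentum method \cite{ZBM} uses the same integrals.

The aim of this study is to remove that construction. Differentiating the tilt equation once shows that the left hand side of \eqref{eq:criterion} is the stiffness in an \emph{exact} oscillator equation for the tilt rate. If it is positive, the tilt rate of a nearby motion vanishes twice within a fixed time, and by symmetry the motion then repeats itself forever. Only uniqueness and continuous dependence of solutions are taken for granted. We also decide the case of equality in \eqref{eq:criterion}, which a second derivative test leaves open. It leads to a small correction: four upright steady motions are stable although the inequality is not strict for them.

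The tools are classical. In a reversible system, an orbit that meets the fixed set of the reversal twice is periodic; see, for example, Devaney \cite{Devaney}. Hermans \cite{Hermans} used this principle to obtain periodic reduced motions of a ball rolling in a surface of revolution. Our treatment of the unicycle uses a flat output in the sense of \cite{FLMR}. The contribution here is the short derivation that these tools allow, rather than the criteria themselves.

Section~\ref{sec:wheel} proves the stability criterion of the wheel, with the case of equality placed in the Appendix. Section~\ref{sec:unicycle} derives the critical speed of the linearized unicycle, and Section~\ref{sec:control} treats its steering. Section~\ref{sec:conclusion} compares the proofs with the earlier ones.

\section{Dynamics of the wheel}\label{sec:wheel}

Throughout, units are chosen such that the wheel mass $m$, the radius $R$ and the gravitational acceleration $g$ are equal to one. Angular rates are thus measured in units of $\sqrt{g/R}$.

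\subsection{Governing equations}

Let $\psi$, $\vartheta$ and $\varphi$ be the yaw, tilt and pitch angles, where $|\vartheta|<\pi/2$, and abbreviate
\[
p=\dot\psi,\qquad q=\dot\varphi,\qquad s=\sin\vartheta,\qquad c=\cos\vartheta .
\]
The angular velocity has the components $\omega_1=\dot\vartheta$, $\omega_2=ps+q$ and $\omega_3=pc$ in the frame that yaws and tilts with the wheel. The model is given by the classical equations \cite{NF,Vizi}
\begin{equation}\label{eq:wheel}
\begin{aligned}
5\dot\omega_1-6\omega_2\omega_3+\omega_3^2\tan\vartheta-4\sin\vartheta&=0,\\
3\dot\omega_2+2\omega_1\omega_3&=0,\\
\dot\omega_3+2\omega_1\omega_2-\omega_1\omega_3\tan\vartheta&=0 .
\end{aligned}
\end{equation}
In terms of the state $\mathbf x=(\omega_1,\vartheta,p,q)$, they read
\begin{gather}
5\dot\omega_1=5p^2sc+6pqc+4s,\label{eq:tilt}\\
\dot\vartheta=\omega_1,\quad
\dot p=-\frac{2q}{c}\,\omega_1,\quad
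\dot q=\Big(\frac{2qs}{c}-\frac{5pc}{3}\Big)\omega_1 .\label{eq:rest}
\end{gather}
This is the essential dynamics. The angles $\psi,\varphi$ and the position $(x_{\rm G},y_{\rm G})$ of the wheel center do not appear in it.

Two properties of these equations are needed. First, \eqref{eq:rest} gives
\begin{align*}
\tfrac{\rm d}{{\rm d}t}(p^2sc)&=\big(p^2(c^2-s^2)-4pqs\big)\,\omega_1,\\
\tfrac{\rm d}{{\rm d}t}(pqc)&=\big(pqs-2q^2-\tfrac53p^2c^2\big)\,\omega_1 .
\end{align*}
Hence, the time derivative of \eqref{eq:tilt} is
\begin{equation}\label{eq:osc}
\boxed{\;\ddot\omega_1+K\omega_1=0,\quad
K=p^2+\tfrac{14}{5}pqs+\tfrac{12}{5}q^2-\tfrac45c .\;}
\end{equation}
Nothing has been neglected here. The stiffness $K$ varies along the motion.

Second, let $\rho(\omega_1,\vartheta,p,q)=(-\omega_1,\vartheta,p,q)$. If $\mathbf x(t)$ solves \eqref{eq:tilt}--\eqref{eq:rest}, then so does $\rho\,\mathbf x(2\tau-t)$. The two solutions agree at $t=\tau$ when $\omega_1(\tau)=0$, so uniqueness yields
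\begin{equation}\label{eq:mirror}
\omega_1(\tau)=0\quad\Longrightarrow\quad
\mathbf x(\tau+t)=\rho\,\mathbf x(\tau-t).
\end{equation}

\subsection{Steady state motions}

A steady state is an equilibrium $\mathbf x_*=(0,\vartheta_*,p_*,q_*)$ of the essential dynamics, that is, a solution of
\begin{equation}\label{eq:steady}
5p_*^2s_*c_*+6p_*q_*c_*+4s_*=0 .
\end{equation}
A tilted wheel has $p_*\neq0$ and is turning-rolling. An upright wheel either rolls straight ($p_*=0$) or spins on the spot ($q_*=0$). As in \cite{Vizi}, stability means Lyapunov stability of $\mathbf x_*$ under arbitrary small perturbations of the four essential states. Condition \eqref{eq:criterion} is $K_*>0$, where $K_*$ is the value of $K$ at $\mathbf x_*$.

\subsection{Stability of the steady states}\label{sec:proof}

Suppose that $K_*>0$, and choose $\nu>0$ with $\nu^2<K_*$. Let $U$ be any ball centered at $\mathbf x_*$ that is small enough for $K>\nu^2$ to hold in it, and put $T=\pi/\nu$. By continuous dependence, a solution that starts close enough to $\mathbf x_*$ stays in $U$ for $|t|\le T$. Following Sturm, multiply \eqref{eq:osc} by $\sin\nu t$ and integrate by parts:
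\[
\int_0^T(K-\nu^2)\,\omega_1\sin\nu t\;{\rm d}t
+\nu\big(\omega_1(0)+\omega_1(T)\big)=0 .
\]
This is impossible if $\omega_1$ is positive, or negative, throughout $(0,T)$. So $\omega_1$ has a zero $t_2\in(0,T)$, and likewise a zero $t_1\in(-T,0)$. By \eqref{eq:mirror}, the entire solution consists of the arc $\mathbf x([t_1,t_2])$ and its mirror image, traversed alternately. Since $\rho U=U$, it never leaves $U$. Thus $\mathbf x_*$ is stable.

Suppose that $K_*<0$, and fix a small ball $U$ centered at $\mathbf x_*$ in which $K<0$. Start from $(\varepsilon,\vartheta_*,p_*,q_*)$ with an arbitrarily small $\varepsilon\ne0$. Then $\dot\omega_1(0)=0$ by \eqref{eq:steady}. While the solution is in $U$, we have
\begin{equation}\label{eq:convex}
\tfrac{{\rm d}^2}{{\rm d}t^2}\,\omega_1^2=2\dot\omega_1^2-2K\omega_1^2\ge0,
\end{equation}
and therefore $\dot\vartheta^2=\omega_1^2\ge\varepsilon^2$. The tilt angle moves in one direction at a rate of at least $|\varepsilon|$, so the solution leaves $U$. Thus $\mathbf x_*$ is unstable.

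This completes the proof for $K_*\neq0$. Together with the case $K_*=0$ in the Appendix, it gives the following statement.

\begin{theorem}\label{thm:wheel}
A steady state of the wheel is Lyapunov stable if $K_*>0$ and unstable if $K_*<0$. If $K_*=0$, it is stable for $\vartheta_*=0$ and unstable for $\vartheta_*\ne0$.
\end{theorem}

The critical rates of the three types of motion now follow by substitution.

\subsubsection{Turning-rolling}
Let $\vartheta_*\ne0$ and $\xi=p_*^2c_*>0$. By \eqref{eq:steady}, $q_*=-s_*(5\xi+4)/(6p_*c_*)$, so
\[
15c_*\xi K_*=5(3-2s_*^2)\xi^2-12(1-2s_*^2)\xi+16s_*^2 .
\]
The roots of this quadratic are
\[
\xi_\pm=\frac{6(1-2s_*^2)\pm2\sqrt{76s_*^4-96s_*^2+9}}{5(3-2s_*^2)} .
\]
The radicand vanishes at $s_*^2=(24\pm9\sqrt5)/38$, and the larger of these values exceeds one. Hence, the roots are real exactly when
\begin{equation}\label{eq:V}
|\vartheta_*|\le\mathcal V=\arcsin\sqrt{\frac{24-9\sqrt5}{38}}\approx18.62^\circ,
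\end{equation}
and then both are positive. In this range the motion is unstable if and only if $\xi_-\le p_*^2c_*\le\xi_+$. For $|\vartheta_*|>\mathcal V$ every steady state is stable, in agreement with \cite{Kuleshov,Batista,Vizi}.

\subsubsection{Straight rolling}
Here $5K_*=12q_*^2-4$. In physical units, the motion is stable if and only if $|\dot\varphi_*|\ge\sqrt{g/(3R)}$.

\subsubsection{Spinning on the spot}
Here $5K_*=5p_*^2-4$, and the motion is stable if and only if $|\dot\psi_*|\ge\sqrt{4g/(5R)}$.

The four cases of equality in the last two conditions are the only stable steady states that violate \eqref{eq:criterion}.

\section{Dynamics of the unicycle}\label{sec:unicycle}

\subsection{Governing equations}

A point mass $m_0$ is now placed on the axle at signed distance $r$ from the wheel center, and an internal force $u$ pushes it along the axle. Put $\mu=m_0/m>0$ and $\sigma=\dot r-\omega_1$. In the frame used above, the point mass has the velocity and acceleration
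\begin{align*}
\mathbf v&=(\omega_2-\omega_3r,\ \sigma,\ \omega_1r),\\
(a_1,a_2,a_3)&=(\dot v_1,\dot v_2,\dot v_3)+(\omega_1,\ \omega_3\tan\vartheta,\ \omega_3)\times\mathbf v .
\end{align*}
Before it is solved for the derivatives, the model of \cite{Vizi} consists of the Appell equations
\begin{equation}\label{eq:uni}
\begin{aligned}
5\dot\omega_1-6\omega_2\omega_3+\omega_3^2\tan\vartheta-4s&=4u-4\mu r(a_3+c),\\
3\dot\omega_2+2\omega_1\omega_3&=-2\mu a_1,\\
\dot\omega_3+2\omega_1\omega_2-\omega_1\omega_3\tan\vartheta&=4\mu ra_1,\\
\mu(a_2+s)&=u,
\end{aligned}
\end{equation}
and the kinematic relations
\begin{gather*}
\dot\vartheta=\omega_1,\quad \dot r=\sigma+\omega_1,\quad
\dot\psi=\omega_3/c,\quad \dot\varphi=\omega_2-\omega_3\tan\vartheta,\\
\dot x_{\rm G}=\omega_1c\sin\psi+\omega_2\cos\psi,\\
\dot y_{\rm G}=-\omega_1c\cos\psi+\omega_2\sin\psi .
\end{gather*}
The essential states are $\omega_1,\omega_2,\omega_3,\vartheta,\sigma$ and $r$.

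\subsection{Motion near straight rolling}

Straight rolling at pitch rate $\Omega$ is the solution with $\omega_2=\Omega$ and $\varphi=x_{\rm G}=\Omega t$, all other variables being zero. The critical speed and the controllability results of \cite{Vizi} concern the linearization about this motion, and so does the rest of the main text.

To first order, $a_1=\dot\omega_2$, $a_2=\dot\sigma+\Omega\omega_3$ and $ra_1=ra_3=0$. The second and third equations of \eqref{eq:uni} then say that $\omega_2$ and
\[
e=\omega_3+2\Omega\vartheta
\]
are constant. We therefore split the ten perturbations into
\begin{align*}
\mathbf n&=(\omega_2-\Omega,\ e,\ \varphi-\Omega t,\ x_{\rm G}-\Omega t),\\
\mathbf y&=(\omega_1,\ \vartheta,\ \sigma,\ r,\ \psi,\ y_{\rm G}).
\end{align*}
For any input, $\dot{\mathbf n}=(0,0,n_1,n_1)$. Moreover, $\mathbf n$ enters the equations of the lateral state $\mathbf y$ only through a constant forcing proportional to $e$. For $e=0$, these equations are
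\begin{gather}
5\ddot\vartheta+4(3\Omega^2-1)\vartheta+4\mu r=4u,\label{eq:lin1}\\
\mu\big(\ddot r-\ddot\vartheta+(1-2\Omega^2)\vartheta\big)=u,\label{eq:lin2}\\
\dot\psi=-2\Omega\vartheta,\qquad \dot y_{\rm G}+\dot\vartheta=\Omega\psi .\label{eq:lin3}
\end{gather}

Introduce
\begin{equation}\label{eq:w}
w=\frac{4\mu r-(5+4\mu)\vartheta}{\kappa},\quad
\kappa=1+(12+8\mu)\Omega^2>0,
\end{equation}
so that $\kappa\dot w=4\mu\sigma-5\omega_1$. Eliminating $u$ from \eqref{eq:lin1} and \eqref{eq:lin2} gives
$4\mu(\ddot r-r)-(5+4\mu)(\ddot\vartheta-\vartheta)=\kappa\vartheta$, that is,
\begin{equation}\label{eq:theta}
\vartheta=\ddot w-w .
\end{equation}
Thus $w$, $\dot w$, $\ddot w=w+\vartheta$ and $w^{(3)}=\dot w+\omega_1$ are linear coordinates that can replace $\omega_1,\vartheta,\sigma,r$. Substituting $4\mu r=\kappa w+(5+4\mu)\vartheta$ and \eqref{eq:theta} into \eqref{eq:lin1} leaves the single equation
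\begin{equation}\label{eq:scalar}
\begin{gathered}
5w^{(4)}+\alpha\ddot w+\beta w=4u,\\
\alpha=4(3\Omega^2-1+\mu),\qquad \beta=4\mu(2\Omega^2-1).
\end{gathered}
\end{equation}

\subsection{Stability of straight rolling}

Let $u=0$. If $2\Omega^2<1$, then $\beta<0$, so $5\lambda^4+\alpha\lambda^2+\beta$ has a positive root. If $2\Omega^2=1$, then $w=t$ is an unbounded solution. If $2\Omega^2>1$, then $\alpha,\beta>0$ and
\[
\alpha^2-20\beta=16\big((3\Omega^2-1-\mu)^2+\mu(2\Omega^2+1)\big)>0 .
\]
In this case the four roots are distinct, nonzero and purely imaginary. The solutions are bounded, and a constant forcing $e\ne0$ only shifts the center of the oscillation. We have obtained the critical pitch rate.

\begin{theorem}\label{thm:speed}
For every $m_0>0$, the essential dynamics of the uncontrolled unicycle, linearized about straight rolling, is stable if and only if $|\dot\varphi_*|>\sqrt{g/(2R)}$.
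\end{theorem}

\section{Steering the linearized unicycle}\label{sec:control}

\subsection{Controllability}

By \eqref{eq:lin3}, the yaw angle cannot be steered when $\Omega=0$. Assume that $\Omega\ne0$, keep $e=0$, and define
\[
h=w+\frac{y_{\rm G}+\vartheta}{2\Omega^2}.
\]
Equations \eqref{eq:lin3} and \eqref{eq:theta} give
\begin{equation}\label{eq:chain}
\begin{gathered}
\dot h=\dot w+\frac{\psi}{2\Omega},\qquad \ddot h=w,\qquad h^{(3)}=\dot w,\\
h^{(4)}=w+\vartheta,\qquad h^{(5)}=\dot w+\omega_1 .
\end{gathered}
\end{equation}
The last four quantities determine $\omega_1,\vartheta,\sigma,r$. Then $\dot h$ determines $\psi$, and $h$ determines $y_{\rm G}$. Hence, $h,\dots,h^{(5)}$ are linear coordinates for $\mathbf y$, in which the whole lateral dynamics is
\begin{equation}\label{eq:flat}
5h^{(6)}+\alpha h^{(4)}+\beta\ddot h=4u .
\end{equation}
To join two lateral states in a prescribed time, take a polynomial $h(t)$ with the required values of $h,\dots,h^{(5)}$ at both ends, and read off $u$ from \eqref{eq:flat}. Since no input affects $\mathbf n$, the states reachable from the origin are exactly those with $\mathbf n=\mathbf 0$. The controllability matrix therefore has rank six, and the output $\mathbf y$ is controllable, as is any selection of its components.

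\subsection{Maneuvering}

\subsubsection{Lane change}
Choose any real polynomial $d(\lambda)=\lambda^6+\sum_{j=0}^5d_j\lambda^j$. The feedback
\[
4u=\alpha h^{(4)}+\beta\ddot h-5\sum_{j=0}^5d_jh^{(j)}
\]
makes $d$ the characteristic polynomial of \eqref{eq:flat}. By \eqref{eq:w} and \eqref{eq:chain}, it is the output feedback
\begin{equation}\label{eq:feedback}
u=-D_\vartheta\omega_1-P_\vartheta\vartheta-D_r\sigma-P_rr-P_\psi\psi-P_yy_{\rm G}
\end{equation}
with the gains
\begin{equation}\label{eq:gains}
\begin{aligned}
P_y&=\frac{5d_0}{8\Omega^2},\quad P_\psi=\frac{5d_1}{8\Omega},\quad
P_r=4\mu G_0,\quad D_r=4\mu G_1,\\
P_\vartheta&=P_y+\tfrac14(5d_4-\alpha)-(5+4\mu)G_0,\\
D_\vartheta&=\tfrac54d_5-5G_1,
\end{aligned}
\end{equation}
where $4\kappa G_0=5(d_0+d_2+d_4)-\alpha-\beta$ and $4\kappa G_1=5(d_1+d_3+d_5)$.

The open-loop equations are invariant under a shift of $y_{\rm G}$. Suppose that the roots of $d$ have negative real parts, and replace $y_{\rm G}$ in \eqref{eq:feedback} by $y_{\rm G}-y_{\rm des}(t)$, where the reference is eventually constant. For $e=0$, the lateral state then converges exponentially to straight rolling in the new lane. For $e\ne0$, its limit is shifted by an amount proportional to $e$.

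As an example, take $m=10$\,kg, $m_0=5$\,kg, $R=0.3$\,m, $g=9.81$\,m/s$^2$ and a speed of $1$\,m/s, with all six roots at $-8$\,s$^{-1}$. In SI units and in the order of \eqref{eq:feedback}, the gains \eqref{eq:gains} round to $-1408$, $-7637$, $2117$, $11942$, $3382$ and $4509$. These match the values tabulated in \cite{Vizi}.

\subsubsection{Turn}
Set $d_0=0$, so that $P_y=0$. The five outputs $\omega_1,\vartheta,\sigma,r,\psi$ are equivalent to $\dot h,\dots,h^{(5)}$. They form a closed system whose characteristic polynomial $d(\lambda)/\lambda$ is an arbitrary real monic quintic. In open loop this system is invariant under a shift of $\psi$, so a new heading is reached in the same way as a new lane.

The results of this section can be collected as follows.

\begin{theorem}\label{thm:control}
Let $m_0>0$ and $\dot\varphi_*\ne0$. For the ten-state unicycle linearized about straight rolling, the controllability matrix has rank six. Both outputs $(\omega_1,\vartheta,\sigma,r,\psi,y_{\rm G})$ and $(\omega_1,\vartheta,\sigma,r,\psi)$ are controllable. Their feedback with the gains \eqref{eq:gains} places six and five characteristic roots, respectively, at any locations symmetric about the real axis. The remaining roots are zero.
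\end{theorem}

\section{Conclusion}\label{sec:conclusion}

The stability criterion of the rolling wheel was derived from the exact equation \eqref{eq:osc} and the symmetry \eqref{eq:mirror}. For $K_*\ne0$, the proof consists of one differentiation and the first two paragraphs of Section~\ref{sec:proof}. It needs no Jacobian, no energy and no hypergeometric integrals. It also treats all perturbations at once, whereas a proof based on an effective potential must account for perturbations that change the constants of integration, and with them the potential itself.

For the unicycle, the identity \eqref{eq:theta} replaced the characteristic determinant, the powers of the ten-dimensional state matrix, the rank computations and the numerical pole placement. Like their counterparts in \cite{Vizi}, Theorems~\ref{thm:speed} and~\ref{thm:control} are statements about the linearized model. They make no claim about the nonlinear stability of the unicycle or about the large maneuvers simulated there.

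\appendix[Steady states on the stability boundary]

Let $K_*=0$, and write $\mathbf z=(\vartheta,p,q)$. By \eqref{eq:rest}, any smooth function $f(\mathbf z)$ satisfies $\dot f=\omega_1\D f$, where
\[
\D=\partial_\vartheta-\frac{2q}{c}\,\partial_p
+\Big(\frac{2qs}{c}-\frac{5pc}{3}\Big)\partial_q .
\]
If \eqref{eq:tilt} is written as $\dot\omega_1=F(\mathbf z)$, the calculation leading to \eqref{eq:osc} shows that $\D F=-K$. For $L=\D K$, one more differentiation gives
\begin{equation}\label{eq:L}
5L=\frac{20q^2s}{c}-\frac{70}{3}p^2sc+(54s^2-46)\frac{pq}{c}+4s .
\end{equation}

\emph{Tilted wheel.} Let $\vartheta_*\ne0$. Eliminating $p_*^2s_*c_*$ by \eqref{eq:steady} yields
\[
5L_*=\frac{20q_*^2s_*}{c_*}+(26s_*^2-18)\frac{p_*q_*}{c_*}+\frac{68}{3}s_* .
\]
Since $K_*=0$, the bound \eqref{eq:V} holds, so $26s_*^2<18$. By \eqref{eq:steady}, $p_*q_*$ and $s_*$ have opposite signs. All three terms thus have the sign of $s_*$, and $L_*\ne0$.

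Fix a small ball $U$ centered at $\mathbf x_*$ in which $L\neq0$. Start from $(\varepsilon,\mathbf z_*)$, where $\varepsilon$ is arbitrarily small and $\varepsilon L_*<0$. Until $\omega_1$ vanishes or the solution leaves $U$, we have $\dot K=\omega_1L<0$. Hence $K\le0$, and \eqref{eq:convex} gives $\omega_1^2\ge\varepsilon^2$. So $\omega_1$ cannot vanish first, and the solution leaves $U$ as in Section~\ref{sec:proof}. The steady state is unstable.

\emph{Upright wheel.} Let $\vartheta_*=0$. Then $p_*q_*=0$, so $L_*=0$. At $\vartheta=0$ we have $\D(pq)=-2q^2-\frac53p^2$, and \eqref{eq:L} gives
\[
5(\D L)_*=112q_*^2+\tfrac{160}{3}p_*^2+4>0 .
\]
Fix a small closed ball $B$ centered at $\mathbf z_*$ and constants $\eta,C>0$ such that $\D L\ge24\eta$ and $|\D\mathbf z|\le C$ on $B$. Consider a nonconstant solution that starts near $\mathbf x_*$. After an arbitrarily small time shift we may assume $\omega_1(0)\ne0$, because $\omega_1=\dot\omega_1=0$ holds only at equilibria. Let $I$ be the largest time interval containing $0$ on which $\omega_1\neq0$ and $\mathbf z$ is interior to $B$.

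On $I$ we use the classical device of taking $\Delta=\vartheta-\vartheta(0)$ as the independent variable. Then $|\mathbf z-\mathbf z(0)|\le C|\Delta|$, and the first four derivatives of $\omega_1^2/2$ are $F$, $-K$, $-L$ and $-\D L$. Taylor's formula gives
\[
\tfrac12\omega_1^2+\eta\Delta^4\le
\tfrac12\omega_1(0)^2+F_0\Delta-\tfrac12K_0\Delta^2-\tfrac16L_0\Delta^3,
\]
where the subscript $0$ denotes the value at $\mathbf z(0)$. As $\mathbf x(0)\to\mathbf x_*$, all coefficients on the right tend to zero, while $|\Delta|$ is at most the diameter of $B$. Therefore $\sup_I|\mathbf x-\mathbf x_*|\to0$.

In particular, for a sufficiently close initial state, $\mathbf z$ stays away from the boundary of $B$, so each finite endpoint of $I$ is a zero of $\omega_1$. By \eqref{eq:mirror}, the entire solution lies in the closure of $\mathbf x(I)\cup\rho\,\mathbf x(I)$. The steady state is stable, which completes the proof of Theorem~\ref{thm:wheel}.

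\end{document}
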